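# A short proof by averaging of a convergence theorem for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Wong and Yao proved the strong convergence of a regularized hybrid algorithm for a variational inequality with fixed point, equilibrium and minimization constraints in a Hilbert space. We give a short proof that studies weighted running means of the iterates. One ergodic argument handles all three constraints, and consecutive iterates are never compared. The proof needs only part of the original assumptions: the regularization parameters are summable, the resolvent parameters are bounded away from zero, and the step sizes satisfy $\theta_n\to0$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\beta_{n+1}/\beta_n\to1$. Under the further original conditions $\alpha_n=o(\theta_n)$ and $\|x_n-y_n\|=o(\theta_n)$, the limit solves the triple hierarchical problem.

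**MSC:** 49J40; 47J20; 47H09; 47H25; 65K05

**Keywords:** triple hierarchical variational inequality; mixed equilibrium problem; nonexpansive mapping; regularization; weighted mean

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and $\mathrm{Fix}(T)$ stands for the set of fixed points of $T$. A mapping $A:C\to H$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. For $D\subset C$ we write
$$\mathrm{VI}(D,A)=\{x\in D:\langle Ax,y-x\rangle\ge0\ \ \forall y\in D\}.$$

Let $f:C\to\mathbb R$ be convex with an $L$-Lipschitz gradient, $L>0$, and let $\Gamma$ be its set of minimizers. Points of $\Gamma$ can be approximated by projected gradient steps, in which $\nabla f$ is often replaced by the regularized gradient $\nabla f_\alpha=\nabla f+\alpha I$; see Xu [1].

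Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the mixed equilibrium problem [2] has the solution set
$$\mathrm{MEP}(\Theta,\varphi)=\{x\in C:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.$$

A variational inequality posed on a fixed point set is called hierarchical [3]. Posing a second inequality on its solution set gives the triple hierarchical problems of Iiduka [4]. Ceng, Wong and Yao [5] treated the following version.

### The problem to study

Let $T:C\to C$ and $S:H\to H$ be nonexpansive, let $V:H\to H$ be $\rho$-Lipschitz with $0\le\rho<1$, and let $F:C\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone. Fix
$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
Assume that $\Omega:=\mathrm{Fix}(T)\cap\mathrm{MEP}(\Theta,\varphi)\cap\Gamma$ is nonempty. The *triple hierarchical variational inequality* (THVI) asks for
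$$x^*\in\mathrm{VI}(\Xi,\mu F-\gamma V),\qquad\text{where }\ \Xi:=\mathrm{VI}(\Omega,\mu F-\gamma S).\tag{1.1}$$
The algorithm of [5] starts at $x_0\in C$ and computes $u_n\in C$, $y_n$ and $x_{n+1}$ from
$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\theta_n\gamma Sx_n+(I-\theta_n\mu F)P_C(u_n-\lambda\nabla f_{\alpha_n}(u_n)),\\ x_{n+1}=\beta_n\gamma Vy_n+(I-\beta_n\mu F)TP_C(u_n-\lambda\nabla f_{\alpha_n}(u_n)).\end{cases}\tag{1.2}$$
Under the conditions recalled in Section 3, the main result [5, Theorem 3.2] says that $\{x_n\}$ and $\{y_n\}$ converge strongly to the point of $\mathrm{VI}(\Omega,\mu F-\gamma V)$, and that this point solves (1.1) if $\|x_n-y_n\|=o(\theta_n)$.

The proof in [5] follows the usual route for iterations of Halpern type [6–8]. It first shows that $x_{n+1}-x_n\to0$, which requires control of the variation of every parameter. It then shows that several residuals vanish, and identifies the weak cluster points by a different argument for each constraint.

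The closest general results we know do not cover (1.2). Aoyama and Kimura [9] reduce hybrid steepest descent to Halpern's iteration, and then apply theorems that require the mappings to have summable variation or to be averaged. Aoyama and Toyoda [10] need no variation condition, but their mappings must form a strongly nonexpansive sequence. Here $T$ may be, for example, a rotation.

We take a different route. The strong convergence estimate involves a *linear* function of the iterates, so it suffices to locate the weak cluster points of suitable *means* of the iterates. These can be located by the argument behind the nonlinear ergodic theorems of Baillon [11] and Brézis and Browder [12]. Averaging also appears, through Banach limits, in Shioji and Takahashi [13], where it is combined with $x_{n+1}-x_n\to0$. Here it replaces that step. We obtain all of [5, Theorem 3.2] under weaker hypotheses.

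## 2 Preliminaries

We write $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$. For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the norm as $n\to\infty$. A mapping $R$ is *firmly nonexpansive* if
$$\|Rx-Ry\|^2\le\|x-y\|^2-\|(x-Rx)-(y-Ry)\|^2,$$
or equivalently $\|Rx-Ry\|^2\le\langle Rx-Ry,x-y\rangle$. Metric projections have this property. The fixed point set of a nonexpansive mapping on a closed convex set is closed and convex.

Lemmas 2.1–2.4 are standard; see [14], [1], [15] and [7], respectively. We include their proofs.

Of the equilibrium data we require only the following.

- **(E)** $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$, and for all $n\ge0$ and $x\in H$ there is $u=J_nx\in C$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1{r_n}\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

The first requirement is (A2) of [5]. The second says that the first line of (1.2) can be executed. In [5] this is ensured by the remaining conditions on $\Theta$ and $\varphi$, which play no other role here.

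**Lemma 2.1** *Each $J_n$ is single-valued and firmly nonexpansive, $\mathrm{Fix}(J_n)=\mathrm{MEP}(\Theta,\varphi)$, and*
$$J_nx=J_m\Big(J_nx+\frac{r_m}{r_n}(x-J_nx)\Big),\quad\forall m,n\ge0,\ x\in H.\tag{2.2}$$

*Proof* Let $u,u'$ solve (2.1) for $x,x'$. Test each inequality at the other solution and add. This gives $\|u-u'\|^2\le\langle u-u',x-x'\rangle$. The remaining claims hold because (2.1) involves $x$ and $r_n$ only through $(u-x)/r_n$. □

The one external result we use, apart from basic Hilbert space theory, is the Baillon–Haddad theorem ([16]; [17, Theorem 3.1]). It states that a convex function with $L$-Lipschitz gradient on an open convex subset of a Hilbert space satisfies there
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{2.3}$$
As in [5], we use (2.3) on $C$. To justify this when $C$ has no interior, replace $\nabla f$ by its projection onto $H_0=\overline{\mathrm{span}}(C-C)$. This leaves (1.2) unchanged, since $P_C(x+h)=P_Cx$ for $h\perp H_0$. Apply the theorem on the relative interior of a polytope $Q\subset C$ containing $x$ and $y$. By continuity, (2.3) holds with the vector on the left projected onto $\mathrm{span}(Q-Q)$. Taking the supremum over $Q$ gives (2.3).

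**Lemma 2.2** *Let $0<\lambda<2/L$, $G=P_C(I-\lambda\nabla f)$ and $\delta=1-\lambda L/2$. Then $\mathrm{Fix}(G)=\Gamma$ and*
$$\|Gx-Gy\|^2\le\|x-y\|^2-\delta\|(x-Gx)-(y-Gy)\|^2,\quad\forall x,y\in C.$$

*Proof* The equation $Gx=x$ is the optimality condition $x\in\mathrm{VI}(C,\nabla f)$. Put $g=\lambda(\nabla f(x)-\nabla f(y))$ and $h=(x-Gx)-(y-Gy)$. Firm nonexpansiveness of $P_C$ and (2.3) give
$$\begin{aligned}\|Gx-Gy\|^2&\le\|x-y-g\|^2-\|h-g\|^2\\&\le\|x-y\|^2-\tfrac2{\lambda L}\|g\|^2+2\langle g,h\rangle-\|h\|^2\le\|x-y\|^2-\delta\|h\|^2.\qquad\square\end{aligned}$$

**Lemma 2.3** *For $t\in[0,1]$, the mapping $I-t\mu F$ is $(1-t\tau)$-Lipschitz.*

*Proof* For $t=1$, expand the square and use $1-2\mu\eta+\mu^2\kappa^2=(1-\tau)^2$. In general, $I-t\mu F=(1-t)I+t(I-\mu F)$. □

For the rest of this section, let $\{s_n\}\subset(0,1)$ satisfy $\sum s_n=\infty$.

**Lemma 2.4** *If real numbers $b_n$ satisfy $b_{n+1}\le(1-s_n)b_n+o(s_n)+\epsilon_n$, where $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$, then $\limsup b_n\le0$.*

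*Proof* Given $\varepsilon>0$, choose $m$ such that $\sum_{k\ge m}\epsilon_k\le\varepsilon$ and the $o(s_n)$ term is at most $\varepsilon s_n$ for $n\ge m$. By induction,
$$b_n\le\varepsilon+|b_m|\prod_{k=m}^{n-1}(1-s_k)+\sum_{k=m}^{n-1}\epsilon_k,\quad n\ge m.$$
Hence $\limsup b_n\le2\varepsilon$. □

**Notation** The *running means* of a sequence $\{g_n\}$ of numbers or vectors are
$$\bar g_0=g_0,\qquad\bar g_{n+1}=(1-s_n)\bar g_n+s_ng_{n+1}.\tag{2.4}$$
Thus $\bar g_n$ is a convex combination of $g_0,\dots,g_n$, with weights that depend only on $\{s_n\}$.

**Lemma 2.5** *Suppose also that $s_n\to0$ and $s_{n+1}/s_n\to1$. If real sequences satisfy $g_n\le h_n-h_{n+1}+o(1)$ and $\{h_n\}$ is bounded, then $\limsup\bar g_n\le0$.*

*Proof* For $b_n=\bar g_n+s_nh_{n+1}$ we have
$$b_{n+1}\le(1-s_n)b_n+s_n^2h_{n+1}+(s_{n+1}-s_n)h_{n+2}+o(s_n)=(1-s_n)b_n+o(s_n).$$
Apply Lemma 2.4 and note that $b_n-\bar g_n\to0$. □

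## 3 Main results

In the notation of Section 2, algorithm (1.2) reads
$$\begin{cases}u_n=J_nx_n,\qquad v_n=P_C(u_n-\lambda\nabla f_{\alpha_n}(u_n)),\\ y_n=\theta_n\gamma Sx_n+(I-\theta_n\mu F)v_n,\\ x_{n+1}=\beta_n\gamma Vy_n+(I-\beta_n\mu F)Tv_n.\end{cases}\tag{3.1}$$
The following assumptions hold in [5] and are in force throughout:

- the data are as in Section 1, and (E) holds;
- $0<\lambda<2/L$ and $\inf_nr_n>0$;
- $\alpha_n>0$, $\sum\alpha_n<\infty$, and $\beta_n,\theta_n\in(0,1)$.

In addition, [5] assumes that $\{x_n\}$ is bounded and that

- (H1) $\sum\beta_n=\infty$ and $\theta_n-\theta_{n-1}=o(\beta_n\theta_n)$;
- (H2) $1/\theta_n-1/\theta_{n-1}=o(\beta_n)$ and $\beta_n-\beta_{n-1}=o(\beta_n\theta_n)$;
- (H3) $\theta_n\to0$, $\alpha_n+\beta_n=o(\theta_n)$ and $\theta_n^2=o(\beta_n)$,

together with a variation condition (H4), discussed before Corollary 3.3. We need only the following consequence of (H1)–(H3):
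$$\theta_n\to0,\qquad\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\beta_{n+1}/\beta_n\to1.\tag{C}$$

Put $c=\tau-\gamma\rho\in(0,1]$ and $B=\mu F-\gamma V$. By Lemma 2.3, $I-B$ is $(1-c)$-Lipschitz. Hence $B$ is $c$-strongly monotone, and $\mathrm{VI}(D,B)$ has at most one point for every $D\subset C$. Since $\Omega$ is closed and convex, the contraction $P_\Omega(I-B)$ has a fixed point $x^*$, and $\mathrm{VI}(\Omega,B)=\{x^*\}$. With $w=-Bx^*$, this says
$$\langle w,p-x^*\rangle\le0,\quad\forall p\in\Omega.\tag{3.2}$$
From now on, running means are formed with $s_n=c\beta_n$.

**Theorem 3.1** *Under (C), the sequence $\{x_n\}$ is bounded and $\omega_w(\bar x_n)\subset\Omega$.*

*Proof* Put
$$a_n=\|x_n-x^*\|^2,\qquad e_n=\big(\|x_n-u_n\|^2+\delta\|u_n-Gu_n\|^2\big)^{1/2}.$$
Nonexpansiveness of $P_C$ and Lemmas 2.1 and 2.2 give
$$\|v_n-Gu_n\|\le\lambda\alpha_n\|u_n\|,\qquad\|Gu_n-p\|^2\le\|x_n-p\|^2-e_n^2,\quad\forall p\in\Omega.\tag{3.3}$$
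Since $x^*+\beta_nw=\beta_n\gamma Vx^*+(I-\beta_n\mu F)Tx^*$, Lemma 2.3 gives
$$\|x_{n+1}-x^*-\beta_nw\|\le\beta_n\gamma\rho\|y_n-x^*\|+(1-\beta_n\tau)\|v_n-x^*\|.\tag{3.4}$$

**Step 1.** *The iterates are bounded.* (This is a hypothesis in [5].)

Let $\sigma=\|\gamma Sx^*-\mu Fx^*\|$, and put
$$M_n=\max\{\|x_n-x^*\|,\ \|x^*\|,\ (\sigma+\|w\|)/c\},\qquad M_n'=(1+2\lambda\alpha_n)M_n.$$
Then $\|u_n\|\le2M_n$, so $\|v_n-x^*\|\le M_n'$ by (3.3). Lemma 2.3 and $\gamma\le\tau$ give $\|y_n-x^*\|\le M_n'+\sigma$. By (3.4),
$$\|x_{n+1}-x^*\|\le(1-s_n)M_n'+\beta_n(\sigma+\|w\|)\le M_n'.$$
Thus $M_{n+1}\le(1+2\lambda\alpha_n)M_n$. As $\sum\alpha_n<\infty$, all the iterates in (3.1) are bounded. Consequently,
$$v_n-Gu_n=O(\alpha_n),\qquad y_n-v_n=O(\theta_n),\qquad x_{n+1}-Tv_n=O(\beta_n).\tag{3.5}$$

**Step 2.** $\bar e_n\to0$.

By (3.5), $\|x_{n+1}-x^*\|\le\|Gu_n-x^*\|+o(1)$. Squaring and using (3.3), we get
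$$e_n^2\le a_n-a_{n+1}+o(1).$$
By Lemma 2.5, the running means of $\{e_n^2\}$ tend to zero. By convexity, they dominate $(\bar e_n)^2$.

**Step 3.** $\omega_w(\bar x_n)\subset\Omega$.

Let $z\in\omega_w(\bar x_n)$. Since $\bar u_n\in C$ and $\|\bar x_n-\bar u_n\|\le\bar e_n\to0$, we have $z\in C$. Let $(R,j)$ be any of the pairs $(J_0,0)$, $(G,0)$, $(T,1)$. In each case $R$ is nonexpansive and
$$\|x_{n+j}-Ru_n\|\le O(e_n)+o(1).$$
For $J_0$, this follows from $\|u_n-J_0u_n\|\le(r_0/r_n)\|x_n-u_n\|$, a consequence of (2.2). For $G$, it follows from the definition of $e_n$. For $T$, it follows from that definition and (3.5).

Since $\|Ru_n-Rz\|\le\|x_n-z\|+e_n$ and all these quantities are bounded, there is a constant $K$ such that
$$\|x_{n+j}-Rz\|^2\le\|x_n-z\|^2+Ke_n+o(1).$$
Put $h_n=\|x_n-Rz\|^2$ and $\ell(x)=\|x-Rz\|^2-\|x-z\|^2$. The last inequality becomes
$$\ell(x_n)-Ke_n\le h_n-h_{n+j}+o(1).$$
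The function $\ell$ is continuous and *affine*, so the running mean of the left side is $\ell(\bar x_n)-K\bar e_n$. Lemma 2.5 (with the zero sequence in place of $\{h_n\}$ if $j=0$) and Step 2 yield $\limsup\ell(\bar x_n)\le0$. By weak continuity,
$$\|z-Rz\|^2=\ell(z)\le0.$$
Thus $z$ is fixed by $J_0$, $G$ and $T$, that is, $z\in\Omega$. □

**Theorem 3.2** *Assume (C).*

- (i) *The sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique point $x^*$ of $\mathrm{VI}(\Omega,\mu F-\gamma V)$.*
- (ii) *If also $\alpha_n=o(\theta_n)$ and $\|x_n-y_n\|=o(\theta_n)$, then $x^*$ is the unique solution of THVI (1.1).*

Since (H1)–(H3) imply both (C) and $\alpha_n=o(\theta_n)$, this contains [5, Theorem 3.2].

*Proof* (i) By (3.3)–(3.5),
$$\|x_{n+1}-x^*-\beta_nw\|\le(1-s_n)\|x_n-x^*\|+o(s_n)+O(\alpha_n).$$
Squaring gives
$$a_{n+1}-2\beta_n\langle w,x_{n+1}-x^*\rangle\le(1-s_n)a_n+o(s_n)+O(\alpha_n).$$
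In view of (2.4), this says that $b_n:=a_n-\frac2c\langle w,\bar x_n-x^*\rangle$ satisfies
$$b_{n+1}\le(1-s_n)b_n+o(s_n)+O(\alpha_n).$$
Therefore, by Lemma 2.4,
$$\limsup_{n\to\infty}a_n\le\frac2c\limsup_{n\to\infty}\langle w,\bar x_n-x^*\rangle.$$
As $\{\bar x_n\}$ is bounded, the upper limit on the right equals $\langle w,z-x^*\rangle$ for some $z\in\omega_w(\bar x_n)$. It is nonpositive by Theorem 3.1 and (3.2). Hence $x_n\to x^*$. By (3.3) and (3.5), also $v_n\to x^*$ and $y_n\to x^*$.

(ii) By (i) and the definition of $y_n$,
$$\frac{x_n-v_n}{\theta_n}=\frac{x_n-y_n}{\theta_n}+\gamma Sx_n-\mu Fv_n\longrightarrow\gamma Sx^*-\mu Fx^*.$$
For $p\in\Omega$, the Cauchy–Schwarz inequality and (3.3) give
$$\langle x_n-v_n,x_n-p\rangle\ge\|x_n-p\|\big(\|x_n-p\|-\|v_n-p\|\big)\ge-\lambda\alpha_n\|u_n\|\|x_n-p\|.$$
Dividing by $\theta_n$ and passing to the limit, we obtain $\langle(\mu F-\gamma S)x^*,p-x^*\rangle\ge0$. So $x^*\in\Xi$. Since $\Xi\subset\Omega$, (3.2) shows that $x^*\in\mathrm{VI}(\Xi,B)$, and this set has at most one point. □

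This completes the proof of the main theorem. Although it was not needed, we also recover the auxiliary result [5, Theorem 3.1]. Its proof in [5] uses (H4) in the form

- (H4) $\alpha_n-\alpha_{n-1}=o(\beta_n\theta_n)$ and $r_n-r_{n-1}=o(\beta_n\theta_n)$;

see the lines following (3.8) there. In our copy of [5], the statement of (H4) has $\beta_n-\beta_{n-1}$ in place of $r_n-r_{n-1}$, which merely repeats part of (H2). Theorem 3.2 covers both readings. Remark 3.4 shows that the condition on $r_n$ cannot be omitted from part (i) below.

**Corollary 3.3** *Assume (H1)–(H3). Then:*

- (i) *$\|x_{n+1}-x_n\|=o(\theta_n)$, provided (H4) holds in the form just displayed;*
- (ii) *$\omega_w(x_n)\subset\Omega$;*
- (iii) *$\omega_w(x_n)\subset\Xi$, provided $\|x_n-y_n\|=o(\theta_n)$.*

*Proof* Parts (ii) and (iii) follow from Theorem 3.2.

For (i), write (3.1) as $x_{n+1}=\Phi_n(x_n)$. By (2.3), $I-t\nabla f$ is nonexpansive for $0\le t\le2/L$. Hence so is
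$$I-\lambda\nabla f_{\alpha_n}=(1-\lambda\alpha_n)\Big(I-\frac{\lambda}{1-\lambda\alpha_n}\nabla f\Big)$$
for large $n$. For such $n$, Lemmas 2.1 and 2.3 show that $v_n$ and $y_n$ are nonexpansive functions of $x_n$, and that $\Phi_n$ is $(1-s_n)$-Lipschitz.

By (H1), (H2) and (H4),
$$\Delta_n:=|r_n-r_{n-1}|+|\alpha_n-\alpha_{n-1}|+|\theta_n-\theta_{n-1}|+|\beta_n-\beta_{n-1}|=o(\beta_n\theta_n).$$
Let $u',v',y'$ be the intermediate points in the computation of $\Phi_n(x_{n-1})$. By (2.2),
$$\|u'-u_{n-1}\|\le|1-r_n/r_{n-1}|\,\|x_{n-1}-u_{n-1}\|=O(\Delta_n).$$
The remaining operations in (3.1) are uniformly Lipschitz, and their parameters multiply bounded vectors. So $v'-v_{n-1}$, $y'-y_{n-1}$ and $\Phi_n(x_{n-1})-x_n$ are in turn $O(\Delta_n)$. It follows that
$$\|x_{n+1}-x_n\|\le(1-s_n)\|x_n-x_{n-1}\|+o(\beta_n\theta_n).$$
By boundedness and (H2), $d_n=\|x_n-x_{n-1}\|/\theta_{n-1}$ satisfies $d_{n+1}\le(1-s_n)d_n+o(s_n)$. Lemma 2.4 gives $d_n\to0$. □

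**Remark 3.4** Without the condition on $r_n-r_{n-1}$, Corollary 3.3(i) can fail. Take $H=C=\mathbb R^2$ and
$$f=0,\quad\Theta=0,\quad\varphi(\xi,\zeta)=\zeta^2/2,\quad F=S=I,\quad V\equiv(1,0),\quad T=\tfrac12(I+P_D),$$
where $D$ is the closed unit disc centered at $(0,1)$. Let $L=\lambda=\kappa=\eta=\mu=\gamma=1$ and
$$\alpha_n=(n+2)^{-2},\qquad\beta_n=(n+2)^{-1/2},\qquad\theta_n=(n+2)^{-1/3},$$
and let $r_n$ alternate between $1$ and $2$. All the other hypotheses of [5] hold, and $\Omega=\{0\}$. By Theorem 3.2, $x_n=(\xi_n,\zeta_n)\to0$. Moreover,
$$u_n=\Big(\xi_n,\frac{\zeta_n}{1+r_n}\Big),\qquad x_{n+1}=Tu_n+\beta_n(1,0)+o(\beta_n).\tag{3.6}$$

Suppose that $x_{n+1}-x_n=o(\theta_n)$. Monotonicity of $P_D$ gives $\|Tu-Tu'\|\ge\frac12\|u-u'\|$, so (3.6) yields $u_n-u_{n-1}=o(\theta_n)$. The second coordinate of this difference is $\pm\zeta_n/6+o(\theta_n)$, whence $\zeta_n=o(\theta_n)$. Using (3.6) again,
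$$\operatorname{dist}(u_n,D)=2\|Tu_n-u_n\|=o(\theta_n).$$
Therefore $\sqrt{1+\xi_n^2}-1=\operatorname{dist}((\xi_n,0),D)=o(\theta_n)$, that is, $\xi_n=o(\theta_n^{1/2})$.

The vector $Tu_n-u_n$ is a multiple of $u_n-(0,1)$, whose norm tends to $1$. So the first coordinate of $Tu_n-u_n$ is $o(\theta_n^{3/2})=o(\beta_n)$. Now (3.6) gives $\xi_{n+1}-\xi_n=(1+o(1))\beta_n$. This is impossible, because $\{\xi_n\}$ is bounded and $\sum\beta_n=\infty$.

**Remark 3.5** The proof of Theorem 3.2 is simpler than that of [5], and than the general route of [6–8], in the following respects.

- (a) It contains no estimate of $x_{n+1}-x_n$. For this reason it needs no condition on the variation of $r_n$, $\alpha_n$ or $\theta_n$. The conditions $\beta_n=o(\theta_n)$ and $\theta_n^2=o(\beta_n)$ are not used either.
- (b) The separate limits for residuals and gradients in Steps 2 and 3 of the proof of [5, Theorem 3.1] are replaced by the single inequality $e_n^2\le a_n-a_{n+1}+o(1)$.
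- (c) One argument with an affine function treats all three constraints. It replaces the demiclosedness principle for $T$, the Minty-type argument for $\Theta$, and the maximal monotonicity of the sum of $\nabla f$ and the normal cone of $C$.
- (d) Strong convergence is proved only once. The hierarchical conclusion then follows by taking a limit in one inequality.
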